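\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\te}{\vartheta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\cf}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HZ}{\mathbf{(H_0)}}
\newcommand{\CW}{\mathbf{(C_w)}}
\newcommand{\IW}{\mathbf{(I_w)}}
\newcommand{\CH}{\mathbf{(Ch)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Many parameters on one simulated path]{How many drift parameters can be tried on one simulated path of a fractional SDE?}
\author{Claude}
\date{Autonomous unpublished manuscript}

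\begin{abstract}
The drift estimator of Panloup, Tindel and Varvenne compares the data with occupation measures simulated, for all candidate parameters, from a single fractional Brownian path. Without contraction it is defined on a grid, which stays fixed while the simulation time $T$ tends to infinity. We ask how fast the number $M$ of grid points may grow. For every Hurst index, the condition $\log M=o(T)$ gives a uniform ergodic theorem and strong consistency. When the top Lyapunov exponent is positive and a controllability condition holds, it is also necessary for uniformity on regular grids, and we find the error with its exact constant. The simulated averages of neighbouring parameters form a Gaussian cloud of width $T^{-1/2}$, in spite of the long memory. At scale $\sqrt{2\log M/T}$ they fill an ellipsoid determined by the two-point motion. A planar example is given for every Hurst index.
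\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix $H\in(0,1)$ and an invertible $d\times d$ matrix $\sigma$. Our noise is a fractional Brownian motion (fBm) $B$ in $\R^d$: its coordinates are independent centered Gaussian processes with $B_0=0$ and $\E|B^i_t-B^i_s|^2=|t-s|^{2H}$. We are concerned with the family of equations
\begin{equation}\label{sde}
dY_t=b_\te(Y_t)\,dt+\sigma\,dB_t,\qquad \te\in\Theta .
\end{equation}

Panloup, Tindel and Varvenne \cite{PTV} estimate $\te$ through the marginal invariant law $\nu_\te$. They simulate one path of $B$ on $[0,T]$, run an Euler scheme along it for each $\te$, and keep the parameter whose occupation measure is closest to that of the data. For contracting drifts they minimize over all of $\Theta$. If the drift only contracts at large distances, they minimize over a finite grid, which is refined \emph{after} the limit $T\to\infty$ \cite[Theorem 2.8]{PTV}.

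In practice the grid and $T$ are chosen together, and each new candidate is a new chance to fit the data by accident. How many candidates can one path support, and how large is the accidental fit? The closest results known to us are the following.

\noindent$\bullet$ Uniform laws of large numbers for simulated paths hold under a damping condition \cite{DS}, under monotonicity \cite{Sa} and, for \eqref{sde}, under contraction \cite{PTV,HR}. In these cases the number of candidates plays no role.

\noindent$\bullet$ For a fixed parameter, concentration inequalities are available for contracting \cite{Va} and semi-contracting \cite{ANPS} drifts. Their speed is $T^{2-2H}$ when $H>1/2$, so a union bound cannot handle more than $\exp(o(T^{2-2H}))$ candidates.

\noindent$\bullet$ For particles sharing one noise, \cite{DKK} proves a central limit theorem for chaotic Brownian flows on compact manifolds, and \cite{BC} finds the extremes in an exactly solvable random walk model. Exceptional parameters in products of random matrices are studied in \cite{GK}. For \eqref{sde}, the recent paper \cite{BV} treats negative Lyapunov exponents.

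We show that the threshold for $M$ candidates is $\log M=o(T)$ for every $H$. Our main result, Theorem \ref{thm:cloud}, describes the chaotic case throughout this range. After removal of a common shift, the $M$ simulated averages have the bulk and the first-order extremes of $M$ independent Gaussian vectors with covariance $\Sigma/T$. The long memory only affects the shift.

The proof extracts from $B$ a component made of independent pieces and conditions on the rest, which yields a martingale for each parameter. We then weight the grid by the exponentials of these martingales, as in the random energy model \cite{De}, and compute the free energy. Three ideas are borrowed. The link between free energy and overlap comes from directed polymers \cite{CSY}. Negative powers of the distance between two particles are used in \cite{BS,DKK}. The lower bound on the Lyapunov exponent in our example follows Virtser's method \cite{Vi}.

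\section{Main results}

After fixing notation and hypotheses, we state a general upper bound and then the exact asymptotics.

\subsection{Notation}
The step $\ga$ is either $0$ or the inverse of an integer, and is at most a small $\ga_0$ depending on the model. Put $\underline t=\ga\lfloor t/\ga\rfloor$, with $\underline t=t$ if $\ga=0$. For an integer $k$, let $t\mapsto\Phi^{\te,\ga}_{k,t}(x)$ solve
\[
X_t=x+\int_k^tb_\te(X_{\underline s})\,ds+\sigma(B_t-B_k).
\]
This is the Euler scheme if $\ga>0$, and the flow of \eqref{sde} if $\ga=0$. For a fixed $z_0\in\R^d$ and an integer $T\ge2$, set
\[
\mu_T^{\te,\ga}=\frac1T\int_0^T\delta_{\Phi^{\te,\ga}_{0,\underline t}(z_0)}\,dt .
\]
We write $\bar H=H\vee\frac12$, $\|\cdot\|$ for the uniform norm of a path, $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and $\mathcal W_p$ for the Wasserstein distance. A \emph{grid} is a finite deterministic subset of $\Theta$. ``With high probability'' means with probability tending to $1$ as $T\to\infty$.

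\subsection{Assumptions}
The first three hypotheses are those of \cite{PTV}, except that we take $\Theta$ to be a convex body.

\smallskip
\noindent$\HZ$: $\Theta\subset\R^q$ is compact and convex, with nonempty interior.

\smallskip
\noindent$\CW$: $b$ is $C^1$ in $(x,\te)$, and for some $\alpha,\beta,L,C>0$ and $r\ge0$,
\[
\langle b_\te(x)-b_\te(y),x-y\rangle\le\beta-\alpha|x-y|^2,\qquad|\partial_xb_\te|\le L,\qquad|\partial_\te b_\te(x)|\le C(1+|x|^r).
\]
Under $\CW$, for fixed $(\te,\ga)$, the measure $\mu_T^{\te,\ga}$ converges a.s.\ to a law $\nu_\te^\ga$, and $\nu_\te=\nu^0_\te$ is $\mathcal W_p$-continuous in $\te$ \cite[Section 3]{PTV}. Let $\te_0$ be the true parameter.

\smallskip
\noindent$\IW$: $\nu_\te\neq\nu_{\te_0}$ for $\te\ne\te_0$.

\smallskip
For the exact asymptotics we need the top Lyapunov exponent along the stationary solution $\bar Y$,
\[
\lambda(\te)=\lim_{n\to\infty}\tfrac1n\log|\partial_x\Phi^{\te,0}_{0,n}(\bar Y_0)|.
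\]
We also need two control systems, in which the control $\chi$ is a step function with values in $\R^d$:
\begin{align}
\dot v_t&=\partial_xb_\te(\chi_t)\,v_t+\partial_\te b_\te(\chi_t)\,c,\qquad c\in\R^q,\label{lin}\\
\dot\Delta_t&=b_\te(\chi_t+\Delta_t)-b_\te(\chi_t).\label{two}
\end{align}
We say that $\te$ satisfies $\CH$ if $\lambda(\te)>0$, if $\CW$ holds with $r=0$, and if:
\begin{itemize}
\item[(a)] for every $(v_0,c)\ne0$, the possible values of $v_1$ affinely span $\R^d$;
\item[(b)] for some $\Delta_*\neq0$, the vectors $b_\te(y+\Delta_*)-b_\te(y)$, $y\in\R^d$, affinely span $\R^d$;
\item[(c)] for every compact $K\subset\R^d\setminus\{0\}$ there is an integer $n$ such that, from any $\Delta_0\in K$, one can bring $\Delta_n$ arbitrarily close to $\Delta_*$.
\end{itemize}

\subsection{Consistency on growing grids}
Let $\hat\nu_n$ be the empirical measure of $n$ equally spaced observations of \eqref{sde} with $\te=\te_0$. Let $\mathsf d$ be a distance dominated by a multiple of some $\mathcal W_p$. Given grids $G_T$ and steps $\ga_T$, choose
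\[
\hat\te_{n,T}\in\operatorname*{argmin}_{\te\in G_T}\ \mathsf d\big(\hat\nu_n,\mu_T^{\te,\ga_T}\big).
\]

\begin{theorem}\label{thm:upper}
Assume $\HZ$ and $\CW$.

\noindent(i) For $f$ bounded and Lipschitz and $p\ge1$, there is $C$ such that for all $T$, $\ga$ and all grids $G$,
\[
\Big\|\max_{\te\in G}|\mu_T^{\te,\ga}(f)-\nu^\ga_\te(f)|\Big\|_p\le C\Big(T^{\bar H-1}\log T+\sqrt{\frac{\log|G|}{T}}\Big).
\]
(ii) If $\ga_T\to0$ and $\log|G_T|=o(T)$, then $\max_{\te\in G_T}\mathsf d(\mu_T^{\te,\ga_T},\nu_\te)\to0$ a.s. If moreover $\IW$ holds and $\operatorname{dist}(\te_0,G_T)\to0$, then $\hat\te_{n,T}\to\te_0$ a.s.\ as $n,T\to\infty$.
\end{theorem}

\begin{remark}
For $H>1/2$ it is essential that the candidates share their noise. The time average of a fractional Ornstein--Uhlenbeck process is Gaussian with standard deviation of order $T^{H-1}$. With an independent path for each candidate, uniform convergence would therefore require $\log|G_T|=o(T^{2-2H})$.
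\end{remark}

\subsection{Exact size of the simulation error}

\begin{theorem}\label{thm:cloud}
Assume $\HZ$ and $\CW$, and let $\te_*$ satisfy $\CH$. Let $f:\R^d\to\R^m$ be bounded and Lipschitz, with $1,f_1,\dots,f_m$ linearly independent. For $x\ne x'$, the limit
\begin{equation}\label{Sigma}
\Sigma=\Sigma_{\te_*}(f)=\lim_{T\to\infty}\frac1{2T}\,\E\Big[\Big(\int_0^T\big[f(\Phi^{\te_*,0}_{0,t}x)-f(\Phi^{\te_*,0}_{0,t}x')\big]dt\Big)^{\otimes2}\Big]
\end{equation}
exists, does not depend on $(x,x')$, and is positive definite.

Moreover, there is $A>0$ with the following property. Let $\ga_T\to0$, and let $G_T$ be grids converging to $\{\te_*\}$, with diameter at most $T^{-A}$, cardinality $M_T\to\infty$ and minimal spacing $e^{-o(T)}$. Put
\[
D_T(\te)=\mu_T^{\te,\ga_T}(f)-\frac1{M_T}\sum_{\te'\in G_T}\mu_T^{\te',\ga_T}(f).
\]
Then the following limits hold in probability.

\noindent(i) $M_T^{-1}\sum_{\te\in G_T}\delta_{\sqrt T D_T(\te)}$ converges weakly to $\mathcal N(0,\Sigma)$.

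\noindent(ii) In Hausdorff distance,
\[
\sqrt{\frac T{2\log M_T}}\ \big\{D_T(\te):\te\in G_T\big\}\ \longrightarrow\ \{y\in\R^m:\langle y,\Sigma^{-1}y\rangle\le1\}.
\]
\end{theorem}

For a grid covering the whole parameter set we obtain the following.

\begin{theorem}\label{thm:global}
Assume $\HZ$ and $\CW$. Let $G_T=\Theta\cap h_T\mathbb Z^q$ and $M_T=|G_T|$, where $h_T\to0$, and let $\ga_T\to0$.

\noindent(i) Suppose that some $\te$ satisfies $\CH$. Then $\max_{G_T}\mathcal W_1(\mu_T^{\te,\ga_T},\nu_\te)\to0$ in probability if and only if $\log M_T=o(T)$.

\noindent(ii) Suppose that every $\te$ satisfies $\CH$, and that $T^{2\bar H-1}\log^2T\ll\log M_T\ll T$. Then for every nonconstant bounded Lipschitz $f:\R^d\to\R$, in probability,
\[
\sqrt{\frac T{2\log M_T}}\ \max_{\te\in G_T}\big|\mu_T^{\te,\ga_T}(f)-\nu_\te^{\ga_T}(f)\big|\ \longrightarrow\ \sup_{\te\in\Theta}\sqrt{\Sigma_\te(f)} .
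\]
\end{theorem}

The necessity in (i) concerns uniform convergence. We make no claim about the position of the exact minimizer on larger grids. Finally, our hypotheses can be met for every Hurst index.

\begin{proposition}\label{prop:ex}
Let $d=2$, $\sigma=I$ and $b_\te(x)=-\kappa x+\te(\sin x_2,\sin x_1)$. For every $H\in(0,1)$ there is $\kappa_0>0$ such that, if $0<\kappa\le\kappa_0$, every $\te\in\Theta=[1,1+\kappa_0]$ satisfies $\CH$.
\end{proposition}

\section{Preliminary results}

This section turns \eqref{sde} into a Markov chain in a stationary environment and derives a martingale decomposition. Only $\HZ$ and $\CW$ are assumed. Constants do not depend on $(\te,\ga)$, which we often omit.

\subsection{Splitting the noise}
Fix a sequence $(\psi_j)$ in $C_c^\infty(0,1)$ which is uniformly dense among the continuous functions vanishing at $0$ and $1$. We include in it nonzero nonnegative functions supported arbitrarily close to $1$, and call them \emph{bumps}. Let $\mathcal C_0$ be the space of continuous paths $[0,1]\to\R^d$ vanishing at both ends. Let $\mathcal V$ be the dense subspace spanned by the paths $z\psi_j$, $z\in\R^d$.

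\begin{lemma}\label{lem:split}
A two-sided fBm can be realized as $B_{k+t}-B_k=U_k(t)+W_k(t)$, for $k\in\mathbb Z$ and $t\in[0,1]$. Here $U$ and $W$ are independent centered Gaussian sequences such that:

\noindent(i) the $W_k$ are i.i.d.\ in $\mathcal C_0$, and their Cameron--Martin space contains $\mathcal V$;

\noindent(ii) $U$ is stationary. If two blocks of $\ell$ consecutive $U_k$ are separated by at least $j\ell$ terms, $j\ge1$, then linear functionals of these blocks have correlation at most $C|2H-1|\,j^{2H-2}$.
\end{lemma}

\begin{proof}
We may take $d=1$. Let $\varphi$ be a finitely supported signed measure of total mass zero. In terms of Sobolev norms,
\begin{equation}\label{sob}
\Var B(\varphi)=c_H\int|\hat\varphi(\xi)|^2|\xi|^{-1-2H}d\xi\ge c\,\|\varphi\|_{\mathsf H^{-2}}^2 .
\end{equation}
Let $W_k=\sum_ja_j\zeta_{kj}\psi_j$, with $a_j>0$ and independent standard Gaussian $\zeta_{kj}$, and let $\widetilde W$ be the concatenation of the $W_k$. The integer translates of $\psi_j$ are orthogonal in $\mathsf H^2$. Bessel's inequality gives
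\[
\Var\widetilde W(\varphi)\le\|\varphi\|^2_{\mathsf H^{-2}}\sum_ja_j^2\|\psi_j\|^2_{\mathsf H^2}\le\tfrac12\Var B(\varphi),
\]
provided $\sum a_j\|\psi_j\|_{\mathsf H^2}$ is small. The difference of the covariances of $B$ and $\widetilde W$ is thus the covariance of a continuous Gaussian process. We take it independent of $W$, and its increments define $U$.

For (ii), functionals of disjoint blocks of $U$ have the same covariance as for $B$, and at least half the variance. So it suffices to treat $B$, and by self-similarity we may take $\ell=1$. The covariance is then $-\frac12\iint|t-s|^{2H}\varphi(ds)\varphi'(dt)$, which vanishes if $H=1/2$. Subtract from the kernel functions of $s$ alone and of $t$ alone, and apply a cutoff. What remains has norm $O(j^{2H-2})$ in $\mathsf H^2\otimes\mathsf H^2$, and \eqref{sob} concludes. (For $B$, such estimates go back to \cite{NS}.)
\end{proof}

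In particular $(U,W)$ is mixing under the shift $\tau$. We write $\E_U,\PP_U$ for conditioning on $U$, and set $\cf_k=\sigma(U,\,W_j:j<k)$. Given $U$, the positions at integer times form a Markov chain, with kernels $P_{k,n}$.

\subsection{A priori bounds and controllability}
If $\ga\le\alpha/L^2$, one Euler step changes the squared distance $\delta^2$ of two solutions into at most $(1-\alpha\ga)\delta^2+2\beta\ga$. Hence, with $\rho=e^{-\alpha/2}$, and also for $\ga=0$,
\begin{equation}\label{contr}
|\Phi_{k,k+1}x-\Phi_{k,k+1}x'|\le\rho|x-x'|+C
\end{equation}
for every noise path. For a large enough $C$, set
\[
R_k=1+|z_0|+C\sum_{j\ge0}\rho^j\big(1+\|U_{k-1-j}\|+\|W_{k-1-j}\|\big).
\]
This sequence is stationary and adapted, and has all moments. By \eqref{contr} and Gronwall's lemma, $|x|\le R_k$ implies $|\Phi_{k,k+1}x|\le R_{k+1}$ and $|\Phi_{k,t}x|\le CR_{k+1}$ on $[k,k+1]$. Also $|\Phi_{0,k}x|\le R_k$ as soon as $\rho^k|x|\le1$.

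All our lower bounds on transition probabilities come from the next lemma.

\begin{lemma}\label{lem:cover}
Let $\Psi:\mathcal C_0\to\R^n$ be Lipschitz. Let $z\mapsto w^z$ be a Lipschitz map from a compact $D\subset\R^n$ into a finite-dimensional subspace of $\mathcal V$. Suppose that the range of $z\mapsto\Psi(w+w^z)$ contains an open set $O$ whenever $\|w\|\le\eta$. Then, for all Borel sets $S$,
\[
\PP\big(\Psi(W_0)\in S,\ \min_{z}\|W_0-w^z\|\le\eta\big)\ge c\operatorname{Leb}(S\cap O).
\]
The constant $c>0$ depends on $\Psi$ only through its Lipschitz constant.
\end{lemma}

\begin{proof}
There is an event $\Omega_0\subset\{\|W_0\|\le\eta\}$ of positive probability on which the Cameron--Martin densities of all the shifts $w^z$ are bounded below. So for each $z$ the left side is at least $c\,\PP(\Omega_0,\Psi(W_0+w^z)\in S)$. Integrate over $z\in D$, and use that a Lipschitz map increases volumes by a bounded factor.
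\end{proof}

\begin{lemma}\label{lem:control}
(i) Let $y(x)$ be the value of $\Phi_{0,1}x$ when $W_0=0$. For every $R$ there is a deterministic $c_R>0$ such that $P_{0,1}(x,\cdot)\ge c_R\operatorname{Leb}$ on $B(y(x),R)$, for all $x$ and $U$.

\noindent(ii) Let $\ga=0$. For all $x$, $U$, $n\ge1$, $\eta>0$, every control $\chi$ and every $S$ of positive Lebesgue measure,
\[
\PP_U\Big(\int_0^n|\Phi_{0,t}x-\chi_t|\wedge1\,dt<\eta,\ \Phi_{0,n}x\in S\Big)>0 .
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a bump supported in $[1-h,1]$, where $L^2he^{Lh}\le\alpha/2$. Put $a=\int_0^1\psi(\underline t)\,dt$, which is bounded below for small $\ga$. Let $X$ be the solution driven by an arbitrary noise path, and let $X+z\psi+V$ be the solution after adding $\sigma^{-1}z\psi$ to that path. Then $V=0$ on $[0,1-h]$, and Gronwall's lemma gives $\|V\|\le Le^{Lh}a|z|$.

The first two bounds in $\CW$ imply $\langle b(y+\Delta)-b(y),\Delta\rangle\le-\alpha|\Delta|^2+C|\Delta|$. Taking $\Delta=z\psi(\underline t)$, we get
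\begin{equation}\label{bump}
\langle z,V_1\rangle\le-\alpha a|z|^2+C|z|+Lh\|V\||z|\le-\tfrac12\alpha a|z|^2+C|z| .
\end{equation}
The constants do not depend on $X$. By Brouwer's theorem, $z\mapsto V_1$ covers any given ball when $z$ ranges over a large enough ball. Since $|\Phi_{0,1}x-y(x)|\le C\|W_0\|$, Lemma \ref{lem:cover} gives (i).

For (ii) it suffices, by the Markov property, to take $n=1$. Any continuous path issued from $x$ is the solution on $[0,1-h]$ for some value of $W_0$. Hence for some $w^0\in\mathcal V$ the solution is as close in measure to $\chi$ as we wish. Apply Lemma \ref{lem:cover} to $w^z=w^0+\sigma^{-1}z\psi$, with $h$ small, and use \eqref{bump}.
\end{proof}

\subsection{A martingale decomposition}

\begin{lemma}\label{lem:forget}
For deterministic $C,c>0$, we have $\|P_{k,k+n}(x,\cdot)-P_{k,k+n}(x',\cdot)\|_{\rm TV}\le C(1+|x-x'|)e^{-cn}$.
\end{lemma}

\begin{proof}
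We use the argument of \cite{HM}. Couple the two chains maximally at each step, and let $\delta_j$ be their distance. By \eqref{contr} and the bound $|\Phi_{0,1}x-y(x)|\le C\|W_0\|$, the conditional mean of $\delta_{j+1}$ is at most $\rho\delta_j+C_1$. If $\delta_j\le2C_1/(1-\rho)$, Lemma \ref{lem:control}(i) shows that the chains meet with probability at least some $c_1>0$. Therefore the conditional mean of $(1+\frac{c_1}{2C_1}\delta_j)\mathbf 1_{\delta_j\ne0}$ contracts by a fixed factor at each step.
\end{proof}

It follows that $\varpi_k=\lim_nP_{k-n,k}(0,\cdot)$ exists a.s.\ in total variation, with $\varpi_kP_{k,k+1}=\varpi_{k+1}$ and $\varpi_k(|\cdot|)\le\E_UR_k$. For $\ga=0$, the chain with these marginals is the stationary solution $\bar Y$. Lemma \ref{lem:forget} and the mixing of $U$ show that $(\bar Y_k,U_k,W_k)_k$ is mixing.

For $f$ bounded and Lipschitz, define
\begin{gather*}
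F_k(x)=\int_k^{k+1}f(\Phi_{k,\underline t}x)\,dt,\qquad g_k=\varpi_k(\E_UF_k),\qquad u_k(x)=\sum_{j\ge k}\big(\E_UF_j(\Phi_{k,j}x)-g_j\big),\\
m_k(x)=F_k(x)-g_k+u_{k+1}(\Phi_{k,k+1}x)-u_k(x).
\end{gather*}
Then $\E_Um_k(x)=0$. Thus $S_n(\te)=\sum_{k<n}m^{\te,\ga}_k(\Phi^{\te,\ga}_{0,k}z_0)$ is an $(\cf_n)$-martingale, and
\begin{equation}\label{dec}
T\mu_T^{\te,\ga}(f)=\sum_{k<T}g_k^{\te,\ga}+S_T(\te)+u_0(z_0)-u_T(\Phi_{0,T}z_0).
\end{equation}

\begin{proposition}\label{prop:dec}
(i) The $u_k$ are continuous, and
\[
|u_k(x)|\le C(|x|+\E_UR_k),\quad|u_k(x)-u_k(x')|\le C\log(2+|x-x'|),\quad|m_k(x)|\le C(1+\|W_k\|).
\]
(ii) As $(\te,\ga)\to(\te_*,0)$, we have $m_k^{\te,\ga}\to m_k^{\te_*,0}$ locally uniformly, a.s.

\noindent(iii) $\E g_0^{\te,\ga}=\nu_\te^\ga(f)$, and for some $a_0>0$ and all $p\geq 1$,
\[
\Big\|\sup_{|\te-\te'|\le\delta}|g_0^{\te,\ga}-g_0^{\te',\ga}|\Big\|_p\le C_p\delta^{a_0},\qquad|\nu_\te^\ga(f)-\nu_\te(f)|\le C\ga^{a_0}.
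\]
\end{proposition}

\begin{proof}
The bounds on $u_k$ follow by summing the minimum of $1$ and the bound of Lemma \ref{lem:forget}. Next, $m_k(x)$ is the sum over $j\ge k$ of the differences between the conditional expectations of $F_j(\Phi_{k,j}x)$ given $\cf_{k+1}$ and given $\cf_k$. The $j$th difference is at most $C(1+\|W_k\|)e^{-c(j-k)}$. This completes (i), and (ii) follows from the convergence of the flows on bounded time intervals.

Taking expectations in \eqref{dec} identifies $\E g_0$. Set $g_k^{(n)}=\E_UF_k(\Phi_{k-n,k}0)$. By Lemma \ref{lem:forget},
\begin{equation}\label{trunc}
\big\|\sup_\te|g_k-g_k^{(n)}|\big\|_p\le C_pe^{-cn}.
\end{equation}
By Gronwall's lemma, moving $\te$ by at most $\delta$ changes $g_0^{(n)}$, uniformly in $\te$, by at most $C_pe^{Cn}\delta$ in $L^p$. Replacing $\ga$ by $0$ changes it by at most $C_pe^{Cn}\ga^H$. Choose for $n$ a small multiple of $|\log\delta|$, respectively of $|\log\ga|$.
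\end{proof}

In particular the last two terms of \eqref{dec} are dominated, uniformly in $\te$, by variables that are bounded in every $L^p$.

\section{Proof of the consistency theorem}

The first sum in \eqref{dec} carries the long memory. It is regular in $\te$, so it needs no grid.

\begin{proposition}\label{prop:env}
$\big\|\sup_{\te\in\Theta}\big|\frac1T\sum_{k<T}g_k^{\te,\ga}-\nu_\te^\ga(f)\big|\big\|_p\le C_pT^{\bar H-1}\log T$.
\end{proposition}

\begin{proof}
We use the following form of \cite[Theorem 1]{CDP}. Let $X_1,\dots,X_n$ be jointly Gaussian centered vectors. Suppose that $\Var\sum\xi_i\le\Lambda\sum\Var\xi_i$ whenever each $\xi_i$ is a linear functional of $X_i$. Then $\E\prod\phi_i(X_i)\le\prod\|\phi_i(X_i)\|_\Lambda$ for measurable $\phi_i\ge0$. For bounded $\phi_i$, this extends to Gaussian paths by martingale convergence.

By Proposition \ref{prop:dec}(iii) and \eqref{trunc}, up to an error $O(1/T)$ we may replace $\Theta$ by a set of $T^C$ points, and $g_k$ by $g_k^{(\ell-1)}$ with $\ell=\lceil C\log T\rceil$. The latter is a bounded function of $U_{k-\ell+1},\dots,U_k$.

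Split the indices into classes modulo $2\ell$. Each class has $n=O(T/\ell)$ elements, and by Lemma \ref{lem:split}(ii) its blocks satisfy the above hypothesis with $\Lambda=Cn^{2\bar H-1}$. With Hoeffding's lemma, the centered sum over a class has Laplace transform at most $\exp(Cs^2n^{2\bar H})$. The full centered sum therefore has sub-Gaussian norm at most $C\ell(T/\ell)^{\bar H}\le CT^{\bar H}\sqrt{\log T}$. The maximum over $T^C$ points costs another factor $C\sqrt{\log T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition \ref{prop:dec}(i) and Fernique's theorem, the increments of $S$ are conditionally sub-Gaussian with a deterministic constant. Hence
\[
\PP\big(\max_{\te\in G}|S_T(\te)|\ge t\big)\le2|G|e^{-ct^2/T}.
\]
With \eqref{dec} and Proposition \ref{prop:env}, this proves (i).

In (ii), these bounds, Proposition \ref{prop:dec}(iii) and the Borel--Cantelli lemma show that $\max_{G_T}|\mu_T^{\te,\ga_T}(f)-\nu_\te(f)|\to0$ a.s., for all $f$ in a countable convergence determining family. Since $\frac1T\sum_{k\le T}R_k^{p+1}$ is a.s.\ bounded, all the measures involved lie in a random $\mathcal W_p$-compact set. The convergence thus holds for $\mathsf d$.

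Finally, $\mathsf d(\hat\nu_n,\nu_{\te_0})\to0$ a.s.\ by \cite[Proposition 3.3]{PTV}. Comparing $\hat\te_{n,T}$ with the grid point closest to $\te_0$ gives $\mathsf d(\nu_{\hat\te_{n,T}},\nu_{\te_0})\to0$. Compactness, continuity and $\IW$ conclude.
\end{proof}

\section{The two-point motion}

In this section and the next, $\te_*$ satisfies $\CH$, and objects without superscripts refer to $(\te_*,0)$. Our aim is an ergodic theorem for pairs of trajectories drawn from a slowly changing weighted family.

Write $\hat x=(x,\te)$ and $\hat\Phi^\ga_{k,n}\hat x=(\Phi_{k,n}^{\te,\ga}x,\te)$. Let $J_{k,n}(x)$ be the differential of $\hat\Phi^0_{k,n}$ at $(x,\te_*)$. Since $r=0$, the maps $\hat\Phi^\ga_{k,k+1}$ are bi-Lipschitz with a deterministic constant.

\subsection{Repulsion from the diagonal}

\begin{lemma}\label{lem:expand}
There are $\ell\in\mathbb N$, $p\in(0,1)$ and $\delta_0>0$ such that $\E\,\Xi_0<1$, where
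\[
\Xi_k=\sup\ \E_U\Big[\Big(\frac{|\hat x-\hat x'|}{|\hat\Phi^\ga_{k,k+\ell}\hat x-\hat\Phi^\ga_{k,k+\ell}\hat x'|}\Big)^p\Big].
\]
The supremum is over $\ga\le\delta_0$ and $\hat x,\hat x'\in\bar B(0,R_k)\times(\Theta\cap B(\te_*,\delta_0))$ with $0<|\hat x-\hat x'|\le\delta_0$.
\end{lemma}

\begin{proof}
Put $\lambda=\lambda(\te_*)$, and consider the slow subspace
\[
\mathsf S_k(x)=\big\{v\in\R^{d+q}:\limsup_n\tfrac1n\log|J_{k,k+n}(x)v|<\lambda\big\}.
\]
Almost surely $\mathsf S_k(\bar Y_k)$ does not contain $\R^d\times\{0\}$. Let $h(U,x)=\max_{|v|=1}\PP_U(v\in\mathsf S_0(x))$. The maximum is attained, by upper semicontinuity.

\smallskip\noindent\emph{Step 1: $h<1$.} Let $V(y)$ be the subspace of vectors which belong $\PP_U$-a.s.\ to $\mathsf S_1(y)$. It does not contain $\R^d\times\{0\}$ for $\varpi_1$-a.e.\ $y$, hence for Lebesgue-a.e.\ $y$ by Lemma \ref{lem:control}. Suppose that $v=(v_0,c)\neq0$ lies a.s.\ in $\mathsf S_0(x)$. Then $J_{0,1}(x)v\in V(\Phi_{0,1}x)$ a.s.

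When the trajectory is close in measure to $\chi$, the vector $J_{0,1}(x)v$ is close to $(v_1^\chi,c)$, where $v^\chi$ solves \eqref{lin}. By Lemma \ref{lem:control}(ii), for each $\ep>0$ the set of $y$ with $\operatorname{dist}((v_1^\chi,c),V(y))>\ep$ is Lebesgue negligible. Thus $(v_1^\chi,c)\in V(y)$ for a.e.\ $y$. Using finitely many controls and $\CH$(a), we get $V(y)\supset\R^d\times\{0\}$ for a.e.\ $y$, a contradiction.

\smallskip\noindent\emph{Step 2: $h(U,\bar Y_0)=0$ a.s.} Choose a maximizer $v$ measurably in $(U,\bar Y_0)$, and let $\Omega_1=\{v\in\mathsf S_0(\bar Y_0)\}$. The Markov property gives $\PP(\Omega_1\mid\cf_k,\bar Y_0)\le h(\tau^kU,\bar Y_k)$. By L\'evy's zero-one law the left side tends to $1$ on $\Omega_1$. The right side is stationary and smaller than $1$, so a.s.\ it does not tend to $1$. Hence $\PP(\Omega_1)=0$.

\smallskip\noindent\emph{Step 3: uniform growth.} By Step 2 and compactness of the sphere,
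\[
\sup_{|v|=1}\PP_U\big(\operatorname{dist}(v,\mathsf S_0(x))\le\eta\big)\to0\qquad(\eta\to0)
\]
for $\varpi_0$-a.e.\ $x$. Oseledets' theorem gives growth at rate at least $\lambda$, uniformly over unit vectors at distance at least $\eta$ from $\mathsf S_0(x)$. So for every $\lambda'<\lambda$,
\[
\E\int\sup_{|v|=1}\PP_U\big(|J_{0,\ell}(x)v|<e^{\lambda'\ell}\big)\,\varpi_0(dx)\to0\qquad(\ell\to\infty).
\]
For $|x|\le R_0$, Lemma \ref{lem:forget} gives $\|P_{0,n}(x,\cdot)-\varpi_n\|_{\rm TV}\le C(R_0+\E_UR_0)e^{-cn}$. Apply the last display from a large fixed time $n$ on. Since $|\log|J_{0,\ell}(x)v||\le C\ell$, we obtain for large $\ell$
\[
\E\inf_{|x|\le R_0,\,|v|=1}\E_U\log|J_{0,\ell}(x)v|>0 .
\]
Fix such an $\ell$. Expanding in $p$, we get $\E\sup_{x,v}\E_U|J_{0,\ell}(x)v|^{-p}<1$ for small $p$. For each noise path, the differential of $\hat\Phi^\ga_{0,\ell}$ at $(x,\te)$ tends to $J_{0,\ell}(x)$ locally uniformly as $(\te,\ga)\to(\te_*,0)$. Bounded convergence now provides $\delta_0$.
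\end{proof}

A \emph{$\delta$-family} consists of the following data, which may depend on $T$:
\begin{itemize}
\item a step $\ga\le\delta$ and finitely many parameters $\te_i\in\Theta\cap B(\te_*,\delta)$;
\item $\cf_0$-measurable points $x_i$ with $|x_i|\le R_0$, such that the $(x_i,\te_i)$ are $e^{-\delta T}$-separated;
\item adapted positive probability vectors $\pi_k$ with $|\log(\pi_{k+1}(i)/\pi_k(i))|\le\delta(1+\|W_k\|)$.
\end{itemize}
We write $X_k^i=\Phi_{0,k}^{\te_i,\ga}x_i$ and $\mathcal X=\{(x,x'):x\ne x'\}$.

\begin{lemma}\label{lem:tight}
For every $\ep>0$ there are $\delta>0$ and a compact $K\subset\mathcal X$ such that every $\delta$-family satisfies, with high probability,
\[
\sum_{k<T}\sum_{i\ne j}\pi_k(i)\pi_k(j)\,\mathbf 1\{(X_k^i,X_k^j)\notin K\}\le\ep T .
\]
\end{lemma}

\begin{proof}
Write $\E\,\Xi_0=1-3c$, and set
\[
\mathcal E_k=\sum_{i\neq j}\pi_k(i)\pi_k(j)\,|(X_k^i,\te_i)-(X_k^j,\te_j)|^{-p},\qquad L_n=\log(1+\mathcal E_{n\ell}).
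\]
We have $L_0\le1+\delta T$, and the increments of $L$ have bounded conditional second moments. Separate the pairs at distance at most $\delta_0$ from the others. Jensen's inequality gives
\[
\E[L_{n+1}\mid\cf_{n\ell}]\le\log(C+\Xi_{n\ell}\,\mathcal E_{n\ell})+C\delta .
\]
So for $\delta$ small and $A_0$ large, the conditional drift of $L$ is at most $\Xi_{n\ell}-1+c$ on $\{L_n>A_0\}$.

To remove the fluctuations of $\Xi$, put $\Gamma_n=\sup_{j\le n}\sum_{j\le i<n}(\Xi_{i\ell}-1+2c)$. This sequence is stationary, nonnegative and finite, and $\Gamma_{n+1}=(\Gamma_n+\Xi_{n\ell}-1+2c)^+$. Its increments are bounded. Hence $L'=L-\Gamma$ has drift at most $-c$ on $\{L'_n>A_0\}$.

For $A_1\ge1$, let $\phi(t)=\int_{-\infty}^t\min((s-A_0)^+,A_1)\,ds$. Taylor's formula yields
\[
\E[\phi(L'_{n+1})-\phi(L'_n)\mid\cf_{n\ell}]\le-c\,\phi'(L'_n)+C,
\]
with $C$ independent of $A_1$. Summing over $n\le T/\ell$, we find
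\[
cA_1\,\#\{n\le T/\ell:L'_n\ge A_0+A_1\}\le CT+A_1(1+\delta T)+O_\PP(\sqrt T).
\]
Take $A_1$ large and $\delta\le1/A_1$, and apply the ergodic theorem to $\Gamma$, $R$ and $W$. With high probability, $\mathcal E_k$ and $R_k$ are then at most a constant $A_2$ for all but $\ep T/2$ times $k<T$. At those times, the pairs with $|X_k^i-X^j_k|\le\eta$ have total weight at most $A_2(\eta+2\delta)^p$. This is less than $\ep/2$ for small $\eta$ and $\delta$.
\end{proof}

Two trajectories of the flow started in a compact subset of $\mathcal X$, with weights $\frac12$, form a $\delta$-family after a bounded time, for every $\delta$ and all large $T$. Lemma \ref{lem:tight} thus applies to them.

\subsection{Loss of memory for pairs}
Let $Q_{k,n}$ be the kernels, given $U$, of the chain $(\Phi_{k,n}x,\Phi_{k,n}x')$ on $\mathcal X$.

\begin{lemma}\label{lem:pair}
For every compact $K\subset\mathcal X$, $\ \E\sup_{\xi,\xi'\in K}\|Q_{0,n}(\xi,\cdot)-Q_{0,n}(\xi',\cdot)\|_{\rm TV}\to0$ as $n\to\infty$.
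\end{lemma}

\begin{proof}
\emph{Step 1: a local minorization.} We use the coordinates $(x,\Delta)=(x,x'-x)$. By $\CH$(b), there are $y_0,\dots,y_d$ such that the vectors $b(y_i+\Delta_*)-b(y_i)$ are affinely independent. Let the control take these values in turn, for durations with a fixed small sum, and then vanish until time $1$. Starting from $\Delta_*$, the solution of \eqref{two} at time $1$ is a locally invertible $C^1$ function of the $d$ free durations. We thus have controls $\chi^z$, indexed by a closed ball $D\subset\R^d$, for which $z\mapsto\Delta_1^{\chi^z}$ is a diffeomorphism onto its image.

Fix $U_0$. As in Lemma \ref{lem:control}(ii), there is a family $w^z\in\mathcal C_0$, continuous in $z$, which makes the solution from $0$ uniformly close in measure to $\chi^z$. By approximation we may take it Lipschitz, with values in a finite-dimensional subspace of $\mathcal V$. Add $\sigma^{-1}\zeta\psi$, where $\psi$ is a very short bump, and consider the map
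\[
(z,\zeta)\mapsto(\Delta_1,\Phi_{0,1}x),\qquad z\in D,\ |\zeta|\le A_1 .
\]
Its first component is uniformly close to $\Delta_1^{\chi^z}$, whatever $\zeta$ is, because $|\dot\Delta|\le L|\Delta|$. By \eqref{bump}, for large $A_1$ we have $\langle\zeta,\Phi_{0,1}x-y\rangle<0$ when $|\zeta|=A_1$ and $|y|\le1$. The linear homotopy to $(\Delta_1^{\chi^z},-\zeta)$ shows that the map has nonzero degree over an open set $O$.

This remains true after a small change of the noise or of the starting point. By Lemma \ref{lem:cover}, $Q_{0,1}(\xi,\cdot)\ge c\operatorname{Leb}|_O$ for all $\xi$ in a neighbourhood of $(0,\Delta_*)$. The constant and the neighbourhood may depend on $U_0$.

\smallskip\noindent\emph{Step 2: coupling.} Let $K'$ be given by Lemma \ref{lem:tight} with $\ep=1/20$. By $\CH$(c) and Lemma \ref{lem:control}(ii), there is $n_1$ such that, for every $U$, each neighbourhood of $(0,\Delta_*)$ is reached from each point of $K'$ at time $n_1-1$ with positive probability. This probability is lower semicontinuous, hence bounded below on $K'$. By Step 1, the laws $Q_{0,n_1}(\xi,\cdot)$, $\xi\in K'$, have a common part of mass $c(U)>0$. Choose $c_0>0$ with $\PP(c(U)\ge c_0)>9/10$.

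Start two copies of the chain from $U$-measurable points of $K$. Whenever both are in $K'$ at a time $k$ with $c(\tau^kU)\ge c_0$, couple them maximally over the next $n_1$ steps. At other times let them move independently. By Lemma \ref{lem:tight} and the ergodic theorem, with high probability at least half of the times $k<T$ satisfy the condition for an attempt. On that event, failure to meet by time $T$ requires at least $T/(2n_1)-1$ unsuccessful attempts. So the copies meet with high probability. The starting points may depend on $T$ and nearly attain the supremum, which proves the lemma.
\end{proof}

\subsection{An ergodic theorem for weighted pairs}
Let $f$ be scalar. For a $\delta$-family, write $\mathsf m_k(i)=m_k^{\te_i,\ga}(X^i_k)$, and define the overlap $I_k=\sum_i\pi_k(i)^2$.

\begin{proposition}\label{prop:pairs}
The limit $\Sigma$ in \eqref{Sigma} exists and does not depend on $(x,x')$. It is positive if $f$ is not constant. For every $\ep>0$ there is $\delta>0$ such that every $\delta$-family satisfies, with high probability,
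\begin{equation}\label{pairs}
\max_{n\le T}\Big|\sum_{k<n}\big(\Var_{\pi_k}(\mathsf m_k)-\Sigma\,(1-I_k)\big)\Big|\le\ep T .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: approximation with a fixed lag.} Let $\phi_k(x,x')=\frac12\E_U(m_k(x)-m_k(x'))^2$, which is bounded by a constant. Fix $\xi_0\in\mathcal X$, and for a lag $N$ put
\[
\Sigma^N_k=Q_{k-N,k}\phi_k(\xi_0),\qquad\Sigma^N=\E\,\Sigma^N_0 .
\]
Given $\ep$, take $K\ni\xi_0$ from Lemma \ref{lem:tight}. Let $N$ be large enough for the expectation in Lemma \ref{lem:pair} at time $N$ to be less than $\ep$. We start from
\[
\Var_{\pi_k}(\mathsf m_k)=\tfrac12\sum_{i\ne j}\pi_k(i)\pi_k(j)\,(\mathsf m_k(i)-\mathsf m_k(j))^2
\]
and make four substitutions. For small $\delta$, each changes all partial sums by at most $C\ep T$ with high probability.

First, replace $\pi_k$ by $\pi_{k-N}$, and $\mathsf m_k(i)$ by $m_k(\Phi_{k-N,k}X^i_{k-N})$. Since $|X^i_{k-N}|\le R_{k-N}$, Proposition \ref{prop:dec}(i) and (ii) bound the error by a stationary ergodic sequence whose mean tends to $0$ with $\delta$.

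Second, replace the result by its conditional expectation given $\cf_{k-N}$, namely
\[
\sum_{i\neq j}\pi_{k-N}(i)\pi_{k-N}(j)\,Q_{k-N,k}\phi_k(X^i_{k-N},X^j_{k-N}).
\]
The errors split into $N+1$ martingale difference sequences bounded in $L^2$. Their partial sums are uniformly $O_\PP(\sqrt T)$.

Third, replace this by $(1-I_{k-N})\Sigma_k^N$. Pairs outside $K$ are handled by Lemma \ref{lem:tight}, and pairs in $K$ by the choice of $N$ and the ergodic theorem.

Fourth, replace this by $(1-I_k)\Sigma^N$. To do so, cut time into blocks of a fixed length, so long that the block average of $\Sigma_k^N$ is within $\ep$ of $\Sigma^N$ in $L^1$. Then use $|I_{k+1}-I_k|\le2\delta(1+\|W_k\|)$.

We have proved \eqref{pairs} with $\Sigma^N$ and $C\ep$, for all large $N$ and all $\delta\le\delta(N,\ep)$.

\smallskip\noindent\emph{Step 2: identification.} Apply Step 1 to two trajectories of the flow with weights $\frac12$. It shows that $(\Sigma^N)$ is a Cauchy sequence. Its limit $\Sigma$ satisfies \eqref{pairs}, and
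\[
\frac1{2T}\sum_{k<T}\big(m_k(\Phi_{0,k}x)-m_k(\Phi_{0,k}x')\big)^2\to\Sigma
\]
in probability, hence in $L^1$. In the difference of the decompositions \eqref{dec} for $x$ and $x'$, the $g_k$ cancel. This gives \eqref{Sigma}.

\smallskip\noindent\emph{Step 3: positivity.} Take $K'$ and $n_1$ as in the proof of Lemma \ref{lem:pair}. We claim that $\sum_{k<n_1}Q_{0,k}\phi_k(\xi)>0$ for every $\xi=(x,x')\in K'$. Otherwise
\[
\int_0^{n_1}\big[f(\Phi_{0,t}x)-f(\Phi_{0,t}x')\big]dt+u_{n_1}(\Phi_{0,n_1}x)-u_{n_1}(\Phi_{0,n_1}x')
\]
is $\PP_U$-a.s.\ constant. Let $\Delta^\chi$ solve \eqref{two} from $x'-x$. By Lemma \ref{lem:control}(ii) and continuity,
\[
\int_0^{n_1}\big[f(\chi_t)-f(\chi_t+\Delta^\chi_t)\big]dt+u_{n_1}(y)-u_{n_1}(y+\Delta^\chi_{n_1})
\]
depends neither on $\chi$ nor on $y$. The difference of the last two terms is then independent of $y$. It vanishes, because $u_{n_1}$ grows at most logarithmically. So the integral does not depend on $\chi$.

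Now replace $\chi$ by a constant $y$ on $[n_1-h,n_1]$, divide the change of the integral by $h$, and let $h\to0$. We find that $f(y)-f(y+\Delta^\chi_{n_1})$ does not depend on $y$. It is zero, since $f$ is bounded. The vectors $\Delta^\chi_{n_1}$ fill an open set, by the proof of Lemma \ref{lem:pair}. Hence $f$ is constant, and the claim follows.

By continuity, the minimum $c'(U)$ over $K'$ of the sum in the claim is positive. Therefore
\[
n_1\Sigma\ge\liminf_T\frac1T\sum_{k<T}\E\big[c'(\tau^kU)\,\mathbf 1_{K'}(\Phi_{0,k}x,\Phi_{0,k}x')\big].
\]
The right side is positive, since the pair spends at least half of its time in $K'$ with high probability.
\end{proof}

\section{Exact asymptotics: proofs of Theorems \ref{thm:cloud} and \ref{thm:global}}

\subsection{The free energy and the maximum}
Let $f$ be scalar and nonconstant, and let $G$ be a grid with $M$ points. For $s>0$ set
\[
Z_n(s)=\frac1M\sum_{\te\in G}e^{sS_n(\te)},\qquad\pi_n(\te)=\frac{e^{sS_n(\te)}}{MZ_n(s)} .
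\]
By Proposition \ref{prop:dec}(i), these weights are admissible for a $\delta$-family when $s\le c\delta$. Since $Z_{k+1}/Z_k=\pi_k(e^{s\mathsf m_k})$, Taylor's formula gives
\begin{equation}\label{free}
\log Z_n(s)=s\sum_{k<n}\pi_k(\mathsf m_k)+\frac{s^2}2\sum_{k<n}\Var_{\pi_k}(\mathsf m_k)+O\Big(s^3\sum_{k<n}(1+\|W_k\|)^3\Big).
\end{equation}
The first sum is a martingale, and its maximum over $n\le T$ is $O_\PP(\sqrt T)$.

\begin{proposition}\label{prop:max}
For every $\ep\in(0,\frac14)$ there is $\delta>0$ with the following property. Let $\ga_T\le\delta$, and let $G_T\subset B(\te_*,\delta)$ be $e^{-\delta T}$-separated grids with $M=|G_T|\to\infty$. Then, with high probability,
\[
1-2\ep\le\frac{\max_{\te\in G_T}S_T(\te)}{\sqrt{2\Sigma T\log M}}\le1+\ep .
\]
\end{proposition}

\begin{proof}
Let $s_*=\sqrt{2\log M/(\Sigma T)}$. The separation gives $s_*\le C\sqrt\delta$ for large $T$. Put $\eta=\ep^2/4$ and let $a\in\{1,1-\ep,1-2\ep\}$. By \eqref{free} and Proposition \ref{prop:pairs}, for small $\delta$ we have with high probability, for all $n\le T$,
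\begin{equation}\label{rem}
\Big|\frac{\log Z_n(as_*)}{\log M}-\frac{a^2}T\sum_{k<n}(1-I_k)\Big|\le\eta .
\end{equation}
Here $I_k$ is the overlap for $s=as_*$. We work on this event.

Taking $a=1$ and using $\max_\te e^{s_*S_n(\te)}\le MZ_n(s_*)$, we get
\begin{equation}\label{up}
s_*\max_\te S_n(\te)\le(1+n/T+\eta)\log M .
\end{equation}
Since $2\log M/s_*=\sqrt{2\Sigma T\log M}$, the case $n=T$ is the upper bound.

Let now $a<1$. We have $I_n\le\max_\te\pi_n(\te)$, so \eqref{rem} and \eqref{up} give
\[
\frac{\log I_n}{\log M}\le a-1+a(1-a)\frac nT+2\eta+\frac1T\sum_{k<n}I_k\le-(1-a)^2+2\eta+\frac1T\sum_{k<n}I_k .
\]
Recall that $(1-a)^2\ge4\eta$. Once $M^{-\eta}\le\eta$, induction on $n$ shows that $I_n\le M^{-\eta}$ for all $n\le T$. Hence $|\log Z_T(as_*)-a^2\log M|\le2\eta\log M$. Finally,
\[
\ep s_*\max_\te S_T(\te)\ge\log\frac{Z_T((1-\ep)s_*)}{Z_T((1-2\ep)s_*)}\ge(2\ep-3\ep^2-4\eta)\log M=2\ep(1-2\ep)\log M,
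\]
which is the lower bound.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:cloud}]
The assertions on $\Sigma$ follow from Proposition \ref{prop:pairs}, applied to linear combinations of the $f_i$. Take $A=1/a_0$. By \eqref{dec} and Proposition \ref{prop:dec},
\[
\max_{\te\in G_T}|TD_T(\te)-(S_T(\te)-\bar S_T)|=O_\PP(1),
\]
where $\bar S_n$ is the average of $S_n$ over $G_T$. Note that $\max_{n\le T}|\bar S_n|=O_\PP(\sqrt T)$.

\smallskip\noindent\emph{Item (ii).} Proposition \ref{prop:max}, applied to $\langle e,f\rangle$, shows that the support function of the rescaled set in direction $e$ tends to $\langle e,\Sigma e\rangle^{1/2}$. So the set lies asymptotically in the ellipsoid. By strict convexity, it comes close to every boundary point. Given $t\in(0,1)$, apply the same argument to a subgrid with $\lceil M_T^{t^2}\rceil$ points. It shows that the set also comes close to every point of $t$ times the boundary. Finitely many values of $e$ and $t$ suffice for any prescribed accuracy.

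\smallskip\noindent\emph{Item (i).} It is enough to prove convergence of Laplace transforms. Thus let $f$ be scalar and $s=T^{-1/2}$. We must show that $\log Z_T(s)-s\bar S_T\to\Sigma/2$.

The submartingale $Z_n(2s)$ has bounded mean for $n\le T$, and $Z_n(s)\ge e^{s\bar S_n}$. Hence
\[
\max_{n\le T}I_n=\max_{n\le T}\frac{Z_n(2s)}{M_TZ_n(s)^2}=O_\PP(1/M_T).
\]
The uniform weights $\pi_0$ and the mixtures $\pi_k'=(\pi_k+\pi_0)/2$ also have vanishing overlaps. Apply Proposition \ref{prop:pairs} to the three sequences of weights, and use the identity
\[
\big(\pi_k(\mathsf m_k)-\pi_0(\mathsf m_k)\big)^2=4\Var_{\pi'_k}(\mathsf m_k)-2\Var_{\pi_k}(\mathsf m_k)-2\Var_{\pi_0}(\mathsf m_k).
\]
It follows that the martingale $\sum_{k<T}\pi_k(\mathsf m_k)-\bar S_T$ has quadratic variation $o(T)$ in probability, and thus in $L^1$. This martingale is therefore $o_\PP(\sqrt T)$. Now \eqref{free} and \eqref{pairs} give the claim.
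\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
(i) Sufficiency is part of Theorem \ref{thm:upper}. Conversely, suppose that $\log M_T\ge cT$ along a subsequence. Let $\te_*$ satisfy $\CH$, fix a nonconstant bounded Lipschitz $f$, and take $\delta$ from Proposition \ref{prop:max} with $\ep=1/8$. Along the subsequence, $G_T\cap B(\te_*,\delta)$ contains an $e^{-\delta T}$-separated subgrid with at least $e^{c'T}$ points. So $\max_{G_T}S_T\ge c''T$ with high probability. By \eqref{dec} and Propositions \ref{prop:dec}(iii) and \ref{prop:env}, the quantity $\max_{G_T}|\mu_T^{\te,\ga_T}(f)-\nu_\te(f)|$ stays away from $0$.

(ii) By Proposition \ref{prop:env}, only the martingale in \eqref{dec} contributes at this scale. Given $\ep$, cover $\Theta$ by finitely many of the balls provided by Proposition \ref{prop:max} for $f$ and $-f$. Include one whose center nearly maximizes $\Sigma_\te(f)$. Each ball contains $M_T^{1-o(1)}$ grid points, and $h_T=e^{-o(T)}$. Apply the proposition in each ball and let $\ep\to0$.
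\end{proof}

\section{The chaos assumption: an example}

We prove Proposition \ref{prop:ex}. Write $\mathsf v(x)=(\sin x_2,\sin x_1)$. Since $\mathsf v$ is bounded and Lipschitz, $\CW$ holds with $r=0$.

\subsection{Controllability}
System \eqref{two} reads
\[
\dot\Delta^1=-\kappa\Delta^1+2\te\,\omega_2\sin(\Delta^2/2),\qquad\dot\Delta^2=-\kappa\Delta^2+2\te\,\omega_1\sin(\Delta^1/2),
\]
where $\omega_i=\cos(\chi^i+\Delta^i/2)$ can be chosen freely in $[-1,1]$. Piecewise continuous controls are allowed, by approximation. Condition (b) holds at $\Delta_*=(\frac12,\frac12)$.

With $\omega=0$ we enter the unit disc. There we can realize any system $\dot\Delta=-\kappa\Delta+(a\Delta^2,a'\Delta^1)$ with $|a|,|a'|\le\frac12$. Assume $\kappa<\frac12$. We rotate $\Delta$ onto the positive diagonal, move along it to $\Delta_*$, and stay there by taking $a=a'=\kappa$. The time needed is bounded on compact subsets of $\R^2\setminus\{0\}$, which proves (c).

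In \eqref{lin}, the possible velocities fill a nondegenerate rectangle if $c\ne0$, or if both coordinates of $v$ are nonzero. A short rotation reduces the remaining case to this one. Varying durations as in Lemma \ref{lem:pair}, we see that the endpoints fill an open set. This gives (a).

\subsection{Positivity of the exponent}
The matrices $\mathsf g_k=e^\kappa\partial_x\Phi_{k,k+1}(\bar Y_k)$ belong to $SL_2(\R)$. Given $U$ and $(\bar Y_k)_{k\ge0}$ they are independent. Let $\mathcal A_k$ be the conditional mean of the unitary operator $F\mapsto F\circ\mathsf g_k^{-1}$ on $L^2(\R^2)$.

If $F$ is the normalized indicator of the unit disc, then $\langle F\circ\mathsf g^{-1},F\rangle\ge|\mathsf g|^{-2}$. So the conditional mean of $|\mathsf g_{n-1}\cdots\mathsf g_0|^{-2}$ is at most $\prod_{k<n}\|\mathcal A_k\|$. Jensen's inequality gives
\begin{equation}\label{vir}
\lambda(\te)+\kappa\ge\tfrac12\,\E\big(1-\|\mathcal A_0\|\big).
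\end{equation}
It remains to bound the right side below, uniformly for small $\kappa_0$.

\smallskip\noindent\emph{Step 1: a spectral gap.} At its zeros $(0,0)$, $(0,\pi)$ and $(\pi,0)$, the field $\mathsf v$ has differentials
\[
A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_3=-A_2 .
\]
There are disjoint neighbourhoods $N_i$ of $e^{A_i}$ and $c_1>0$ such that $\|\sum_iF\circ\mathsf h_i^{-1}\|_{L^2}\le3-c_1$ for all unit $F$ and all $\mathsf h_i\in N_i$. Indeed, otherwise the three summands become arbitrarily close along some sequence $F_n$. The angular marginals of $|F_n|^2dx$ then have a limit point whose images under the three $e^{A_i}$ coincide. This law is invariant under the rotation of angle $2$, hence uniform. But $e^{A_1}$ does not preserve the uniform law.

Consequently, if the conditional law of $\mathsf g_0$ gives mass at least $t$ to each $N_i$, then $\|\mathcal A_0\|\le1-c_1t$.

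\smallskip\noindent\emph{Step 2: three routes to the same endpoint.} Suppose that $\kappa|x|\le2$ and $\|U_0\|\le\eta$, and put $a=-\kappa x$. For each $i$, let $y_i$ be the $2\pi\mathbb Z^2$-translate of the $i$th zero closest to $x$. Write
\[
\Phi_{0,t}x=x+at+V_t+U_0(t)+W_0(t),\qquad\dot V_t=\te\,\mathsf v(\Phi_{0,t}x)-\kappa(\Phi_{0,t}x-x).
\]
Choose $w^i\in\mathcal V$, bounded by $8$ and within $\eta$ in $L^1$ of $t\mapsto y_i-x-at$. A finite list of such paths serves for all $x$ and $\kappa$. Fix a bump $\psi$, and take $W_0=w+w^i+z\psi$ with $\|w\|\le\eta$ and $|z|\le r_1$.

As $\eta,\kappa_0\to0$, the path $V$ converges uniformly to the solution of $\dot V=\mathsf v(y_i+V+z\psi)$, $V_0=0$. For this limit, the map $z\mapsto V_1$ fixes $0$ and has differential $\int_0^1e^{(1-t)A_i}A_i\psi_t\,dt$ there. This matrix is invertible, since the eigenvalues of $A_i$ are $\pm1$ or $\pm\mathrm i$ and $\cos(1-t)>0$.

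Choose $r_1$ small, and then $\eta$ and $\kappa_0$ small. Then $\mathsf g_0\in N_i$ for all these noises. By a degree argument, $z\mapsto\Phi_{0,1}x$ covers a ball $O=B(x+a,r_2)$, with $r_2$ independent of $x,\kappa,\te$ and $i$. Lemma \ref{lem:cover} gives a constant $c_2>0$, with the same uniformity, such that
\[
\PP\big(\mathsf g_0\in N_i,\ \bar Y_1\in dy\mid U,\bar Y_0=x\big)\ge c_2\mathbf 1_O(y)\,dy,\qquad i=1,2,3 .
\]

\smallskip\noindent\emph{Step 3: conclusion.} Let $t(y)$ be the density of $c_2\mathbf 1_O\,dy$ with respect to $P_{0,1}(x,\cdot)$. Given $\bar Y_1=y$, each $N_i$ has mass at least $t(y)$. By Step 1,
\[
\E\big(1-\|\mathcal A_0\|\big)\ge c_1c_2\,\pi r_2^2\ \PP\big(\|U_0\|\le\eta,\ \kappa|\bar Y_0|\le2\big).
\]
The process $\bar Y$ stays within $\te\sqrt2/\kappa$ of the stationary fractional Ornstein--Uhlenbeck process with rate $\kappa$, which is of order $\kappa^{-H}$. Hence $\PP(\kappa|\bar Y_0|\le2)\to1$ as $\kappa_0\to0$. On the other hand $\PP(\|U_0\|\le\eta)$ is positive and does not depend on $\kappa$. So \eqref{vir} gives $\lambda(\te)\ge c_3-\kappa$, with $c_3>0$ depending only on $H$. This proves Proposition \ref{prop:ex}.\qed

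\begin{thebibliography}{99}
\bibitem{ANPS} C. Amorino, E. Nualart, F. Panloup, J. Sieber, Fast convergence rates for estimating the stationary density in SDEs driven by a fractional Brownian motion with semi-contractive drift, arXiv:2408.15904.
\bibitem{BC} G. Barraquand, I. Corwin, Random-walk in Beta-distributed random environment, \emph{Probab. Theory Related Fields} 167 (2017).
\bibitem{BS} P. Baxendale, D. Stroock, Large deviations and stochastic flows of diffeomorphisms, \emph{Probab. Theory Related Fields} 80 (1988).
\bibitem{BV} A. Blessing Neam\c{t}u, M. Ghani Varzaneh, Synchronization by noise for stochastic differential equations driven by fractional Brownian motion, arXiv:2603.12774.
\bibitem{CDP} W.-K. Chen, N. Dafnis, G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} 280 (2015).
\bibitem{CSY} F. Comets, T. Shiga, N. Yoshida, Directed polymers in a random environment: path localization and strong disorder, \emph{Bernoulli} 9 (2003).
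\bibitem{De} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} 24 (1981).
\bibitem{DKK} D. Dolgopyat, V. Kaloshin, L. Koralov, Sample path properties of the stochastic flows, \emph{Ann. Probab.} 32 (2004).
\bibitem{DS} D. Duffie, K. Singleton, Simulated moments estimation of Markov models of asset prices, \emph{Econometrica} 61 (1993).
\bibitem{GK} A. Gorodetski, V. Kleptsyn, Parametric Furstenberg theorem on random products of $SL(2,\R)$ matrices, arXiv:1809.00416.
\bibitem{HM} M. Hairer, J. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{HR} E. M. Haress, A. Richard, Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise, arXiv:2306.16272.
\bibitem{NS} I. Norros, E. Saksman, Local independence of fractional Brownian motion, \emph{Stochastic Process. Appl.} 119 (2009).
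\bibitem{PTV} F. Panloup, S. Tindel, M. Varvenne, A general drift estimation procedure for stochastic differential equations with additive fractional noise, \emph{Electron. J. Stat.} 14 (2020), arXiv:1903.10769.
\bibitem{Sa} M. Santos, Consistency properties of a simulation-based estimator for dynamic processes, \emph{Ann. Appl. Probab.} 20 (2010).
\bibitem{Va} M. Varvenne, Concentration inequalities for stochastic differential equations with additive fractional noise, \emph{Electron. J. Probab.} 24 (2019).
\bibitem{Vi} A. Virtser, On products of random matrices and operators, \emph{Theory Probab. Appl.} 24 (1979).
\end{thebibliography}

\end{document}
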